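# Distributed Optimization and D-SVM over Switching Networks with Sector-Bounded Links: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how fast $n$ agents can reach the exact optimizer of a strongly convex problem when their links are sector-bounded and their network switches at random. Neither effect alone makes the rate depend on $n$. We show that together they do, on a bounded-degree expander whose nodes are repeatedly relabelled. Among all algorithms that form linear combinations of gradients and received vectors, the best exponential rate lies between $c/(\sqrt n\log n)$ and $C/\sqrt n$. The impossibility bound holds even with unlimited memory, full knowledge of future topologies and arbitrarily slow switching. It follows from an inequality valid on every switching digraph, proved through a robust rank bound for design matrices. The nearly matching dynamics route residuals along the lines of a projective plane. For algorithms that use only Laplacian feedback, such as gradient tracking, the best rate for narrow sectors is $1/n$ up to logarithms. The dynamics attaining it also converge exactly over arbitrarily switching balanced digraphs, for every sector, given a logarithmic dwell time.

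## 1 Introduction

**Background:** In a distributed support-vector-machine (D-SVM), agents train one classifier by exchanging parameters instead of data. Doostmohammadian, Aghasi and Zarrabi [1] asked what happens when the network switches and every transmitted vector passes through a sector-bounded nonlinearity. They proposed gradient-tracking dynamics and argued for exact convergence, with a step size governed by the sector bounds and the Laplacian spectrum. Their analysis represents the links by time-varying diagonal gains. Their experiments use a graph whose nodes are repeatedly permuted at random. The approach is continued in [2].

The sector condition does not suffice for those dynamics. Take costs $\frac12(x-a_i)^2$, with distinct $a_i$ in one cell of a logarithmic quantizer. Then $x_i=a_i$ with zero trackers is a non-optimal rest point. The underlying question therefore remains: which algorithms converge exactly for all links in a sector over a switching network, and how fast can they be?

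**Literature Review:** With ideal links, linear convergence over switching networks is proved in [3]. The optimal complexity depends on the spectral gap and the condition number, but not on $n$ [4]. On a fixed graph, relative link errors are removed by transmitting corrections to copies stored at the neighbours. This gives averaging at a rate independent of $n$ [5] and linearly convergent gradient tracking [6]. Such copies become stale when the neighbours change. Methods that avoid them use more than a sector bound: sparsification [7], linear compressors [8], or modular encoding [9].

The closest impossibility result is due to Wu, Minero and Wigger [10]. They show that linear feedback codes for a Gaussian broadcast channel with a common message have vanishing rate as the number of receivers grows. Our Theorem 3 is a network counterpart of that phenomenon. Our main lower bound adapts a different idea: the scaling and trace method for design matrices [11, 12], which is related to Forster's transform [13]. Our dynamics combine error feedback [14], surplus variables [15], Maekawa's projective-plane quorums [16] and inexact acceleration [17].

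**Contributions:** Suppose the error after $T$ rounds is of order $e^{-\alpha T}$. On a randomly relabelled expander, with the degree, the condition number and a sufficiently narrow sector fixed, the best $\alpha$ satisfies the following bounds.

| Algorithms | Achievable rate | No rate above |
|---|---|---|
| All span algorithms | $c/(\sqrt n\log n)$ | $C/\sqrt n$ |
| Laplacian feedback only | $c/(n\log n)$ | $C\log n/n$ |

The central result is Theorem 2. On *any* switching digraph of bounded degree, the worst-case error after $T$ rounds is at least $\exp(-C\sqrt{\tau T})$, where $\tau$ is the largest number of messages heard by both of two agents. On a fixed graph $\tau$ is of order $T$, while under relabelling it is of order $T/n$. The two networks have the same spectrum at every instant, so the spectrum and the sector ratio cannot determine the rate.

The lower bounds concern guarantees that hold for a whole sector, as in absolute stability theory. They do not cover digital encoders, error-free relaying, or algorithms tailored to one known quantizer.

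**Paper organization:** Section 2 collects preliminaries and Section 3 states the problem. Section 4 presents the dynamics and Section 5 proves their convergence. Section 6 proves the lower bounds and states the resulting laws in Theorem 4. Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the semidefinite order. For a finite family $\mathbf v=(\mathbf v_i)_{i\in I}$ of random vectors,
$$\|\mathbf v\|_\star^2=\frac1{|I|}\sum_{i\in I}\mathbb E\|\mathbf v_i\|^2 .$$
Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.2 Recall on Switching Networks

In round $t$ the network has a nonnegative weight matrix $W_t=\{w_{ij}^t\}$, and agent $i$ hears agent $j$ if $w_{ij}^t>0$. After scaling the weights and adding self-loops, a weight-balanced digraph has a doubly stochastic $W_t$. Its connectivity is measured by a number $\chi\ge1$ such that
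$$\big\|\tfrac12(I+W_t)-\tfrac1n\mathbf 1\mathbf 1^\top\big\|\le1-1/\chi\qquad\text{for all }t.\tag{1}$$

The *relabelled network* is built from a connected undirected $\Delta$-regular graph with weights $1/\Delta$, where $2\le\Delta\le(n-1)/2$. Every $b$ rounds, the agents are placed on its nodes by a new independent uniform permutation. The dwell time is $b=1$ unless specified. For an expander, $\Delta$ and $\chi$ are bounded independently of $n$.

### 2.3 Auxiliary Results

**Lemma 1** [18]. *Let $p$ be prime, $n=p^2+p+1$ and $s=p+1$. There is a set $\mathcal D\subset\mathbb Z_n$ of size $s$ such that every nonzero residue is a difference of two elements of $\mathcal D$ in exactly one way.*

After a translation we may assume $0\notin\mathcal D$.

**Lemma 2** [19, 20]. *Let $F$ be $\mu$-strongly convex with $\gamma$-Lipschitz gradient and minimizer $\mathbf x^*$. Put $Q=\gamma/\mu$, $\beta=\frac{\sqrt Q-1}{\sqrt Q+1}$ and*
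$$V(\xi,\xi_-)=\tfrac2\mu\big(F(\xi)-F(\mathbf x^*)\big)+\|\xi_-+\sqrt Q(\xi-\xi_-)-\mathbf x^*\|^2 .$$
*If $\eta=\xi+\beta(\xi-\xi_-)$ and $\xi_+=\eta-\nabla F(\eta)/\gamma$, then $V(\xi_+,\xi)\le(1-Q^{-1/2})V(\xi,\xi_-)$.*

Note that $V\ge\|\xi-\mathbf x^*\|^2$. Since $\|\nabla F\|^2\le2\gamma(F-F(\mathbf x^*))$, the function $\sqrt V$ is $2\sqrt Q$-Lipschitz in $\xi$.

## 3 Problem Statement

### 3.1 Mathematical Formulation

There are $n\ge5$ agents. They start from $\mathbf 0$ and seek the minimizer $\mathbf x^*\in\mathbb R^m$ of $F=\frac1n\sum_if_i$.

**Assumption 1.** Each $f_i$ is convex with $\gamma$-Lipschitz gradient, and $F$ is $\mu$-strongly convex. We put $Q=\gamma/\mu$.

In each round, each agent $i$ transmits one vector $\mathbf u_i$. As in [1], the output $g(\mathbf u_i)$ is available to the sender and to its current out-neighbours.

**Assumption 2.** For some $\delta\in(0,1)$, every transmission satisfies $\|g(\mathbf u)-\mathbf u\|\le\delta\|\mathbf u\|$. The map $g$ may depend on the sender, the round, the current graph and the past.

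A coordinatewise sector condition $\kappa\le g(z)/z\le\mathcal K$ gives Assumption 2 after division by $(\kappa+\mathcal K)/2$, with $\delta=(\mathcal K-\kappa)/(\mathcal K+\kappa)$. We consider two classes of algorithms.

* In a **span algorithm**, every message, gradient query and output of agent $i$ is a linear combination of its earlier gradients and of the link outputs it holds. The scalar coefficients may depend on anything, including future graphs. This is the usual class for lower bounds, cf. [4].
* In a **Laplacian algorithm**, agent $i$ obtains from round $t$ only $g(\mathbf u_i)$ and $\sum_jw_{ij}^t(g(\mathbf u_j)-g(\mathbf u_i))$. It combines these and its gradients with coefficients fixed in advance, which may vary with $i$ and $t$. The Euler discretization of [1], with one round per transmitted variable, is an example.

Memory and local computation are unrestricted in both classes. If $\mathbf x_i(T)$ is the output of agent $i$ after $T$ rounds, define
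$$\mathcal E(T)=\|(\mathbf x_i(T)-\mathbf x^*)_i\|_\star,\qquad R^2=\|\mathbf x^*\|^2+\frac1{n\gamma^2}\sum_i\|\nabla f_i(\mathbf x^*)\|^2 .$$
An algorithm has *rate* $\alpha$ if $\mathcal E(T)\le C_0e^{-\alpha T}R$ for all $T$ and $m$, and for all costs and links satisfying Assumptions 1–2. The constant $C_0$ may depend on the network and on $\mu,\gamma,\delta$. The suprema of the rates in the two classes are denoted $\alpha_{\rm span}$ and $\alpha_{\rm Lap}$.

### 3.2 Application in D-SVM

Let $\mathbf x$ collect the normal vector and the offset of the classifier. Let $\mathbf c_{il}$ be the $l$-th training point of agent $i$, extended by the entry $-1$ and multiplied by its label. With the smoothed hinge loss and a regularized offset,
$$f_i(\mathbf x)=\|\mathbf x\|^2+C_1\sum_l\log\big(1+e^{C_2(1-\mathbf c_{il}^\top\mathbf x)}\big),\qquad C_1,C_2>0.\tag{2}$$
These costs satisfy Assumption 1. Remark 1 shows that the main lower bound holds already for them.

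## 4 Proposed Dynamics subject to Link Nonlinearity

### 4.1 Residual Tracking

A sector-bounded link makes a vanishing error only if its input vanishes. We therefore transmit residuals instead of states.

Let $H_1,\dots,H_n$ be sets of $s$ agents, with every agent in exactly $s$ of them. Put $(M\mathbf v)_j=\frac1s\sum_{i\in H_j}\mathbf v_i$. Agent $j$ stores an estimate $\hat{\mathbf v}_j$, and each $i\in H_j$ stores a residual $\mathbf r_{ji}$. All of these start at zero, as does the input $\mathbf v$. We call this structure a *tracker*. It maintains the identity
$$\hat{\mathbf v}_j+\frac1s\sum_{i\in H_j}\mathbf r_{ji}=(M\mathbf v)_j\tag{3}$$
through three operations.

* **Load.** When $\mathbf v_i$ changes, agent $i$ adds the change to all its residuals.
* **Mix.** The members of $H_j$ run consensus on $(\mathbf r_{ji})_i$, preserving the sum.
* **Deliver.** A vector $\mathbf d_j$ is added to $\hat{\mathbf v}_j$, and one member of $H_j$ subtracts $s\mathbf d_j$ from its residual.

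An *epoch* consists of a mixing phase, a delivery and a second mixing phase, for every $j$. We put $\zeta=1/(20\sqrt s)$.

Starting from $\mathbf x^0=\mathbf x^{-1}=\mathbf 0$, outer iteration $k$ computes
$$\mathbf y_i^k=\mathbf x_i^k+\beta(\mathbf x_i^k-\mathbf x_i^{k-1}),\qquad\mathbf h_i^k=\mathbf y_i^k-\nabla f_i(\mathbf y_i^k)/\gamma,\tag{4}$$
with $\beta$ from Lemma 2. Trackers then produce $\mathbf x_j^{k+1}\approx\frac1n\sum_i\mathbf h_i^k$. Every load is followed by $\lceil11+\log_2Q\rceil$ epochs.

### 4.2 The Laplacian Setup

Take $H_j=[n]$, so that $s=n$, and serve the indices $j$ one after another. A mixing phase for $j$ consists of $\lceil2\chi\log(1/\zeta)\rceil$ rounds of
$$\mathbf r_{ji}\leftarrow\mathbf r_{ji}+\tfrac12\sum_lw_{il}^t\big(g(\mathbf r_{jl})-g(\mathbf r_{ji})\big).\tag{5}$$
A delivery takes one round. Agent $j$ obtains $\mathbf d_j=\sum_lw_{jl}^tg(\mathbf r_{jl})$ and subtracts $n\mathbf d_j$ from its own residual $\mathbf r_{jj}$.

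Iteration $k$ loads $\mathbf h^k$, runs the epochs and outputs $\mathbf x^{k+1}=\hat{\mathbf v}$. This is a Laplacian algorithm, and an epoch takes $O(\chi n\log n)$ rounds.

### 4.3 The Projective-Plane Setup

This setup is for the relabelled network. Fix a maximal matching of the underlying regular graph. It has at least $n/4$ edges. In each round it matches any given pair of agents with the same probability $\pi\in[\frac1{2n},\frac1{n-1}]$. Matched agents know each other's identity.

First let $n=p^2+p+1$ with $p$ prime. We use two trackers, with the sets $j+\mathcal D$ and $j-\mathcal D$ from Lemma 1. In either family, $j\notin H_j$ and any two agents lie in exactly one common set. All $n$ sets can therefore work simultaneously.

A mixing phase lasts $\lceil8\log(1/\zeta)/(\pi s)\rceil$ rounds. Matched agents $i,l$ find their common set $H_j$. Agent $i$ updates
$$\mathbf r_{ji}\leftarrow\mathbf r_{ji}+\tfrac12\big(g(\mathbf r_{jl})-g(\mathbf r_{ji})\big),\tag{6}$$
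and agent $l$ updates symmetrically.

A delivery phase lasts $\lceil5/(\pi s)\rceil$ rounds. The first $i\in H_j$ to be matched with $j$ delivers $\mathbf d_j=g(\mathbf r_{ji})$ and subtracts $s\mathbf d_j$ from $\mathbf r_{ji}$. A data-independent flag from $j$ tells $i$ that it is the first. If there is no such meeting, $\mathbf d_j=\mathbf 0$. An epoch takes $O(\sqrt n\log n)$ rounds.

Iteration $k$ loads $\mathbf h^k$ into the first tracker and runs it. It then loads the resulting $\hat{\mathbf v}$ into the second tracker and runs that, obtaining $\hat{\mathbf w}$. The two averaging matrices are $M$ and $M^\top$, and Lemma 1 gives $s^2M^\top M=(s-1)I+\mathbf 1\mathbf 1^\top$. Accordingly, the output is
$$\mathbf x_j^{k+1}=\big(s^2\hat{\mathbf w}_j-(s-1)\mathbf h_j^k\big)/n.\tag{7}$$

For general $n$, Bertrand's postulate gives $n'=p^2+p+1\in[n,7n]$. Distribute $n'$ virtual agents as evenly as possible, so that agent $i$ hosts $m_i\le7$ of them. Each has cost $\frac{n'}{nm_i}f_i$, and agent $i$ outputs the mean of their outputs. This preserves $F$ and changes $\gamma$, $R$ and $\mathcal E$ by bounded factors.

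In each round a host activates at most one virtual agent, each with probability $1/8$. Active virtual agents on matched hosts are paired. A host activates none with probability at least $1/8\ge21\pi/64$. On this event it selects at most one of its internal pairs, each with overall probability $\pi/64$. Every virtual pair is thus matched with probability $\pi/64$, independently across rounds. This is the only property of the network used in the analysis.

## 5 Convergence Analysis

**Theorem 1.** *Let Assumptions 1–2 hold. Then*
$$\mathcal E(T)\le C\sqrt Q\,R\,\exp\Big(-\frac{cT}{T_0\sqrt Q\log(2Q)}\Big)$$
*in each of the following cases.*

1. *The projective-plane setup on the relabelled network, with $\delta\le1/40$ and $T_0=\sqrt n\log n$.*
2. *The Laplacian setup on the relabelled network, with $\delta\le1/(40\chi)$ and $T_0=\chi n\log n$.*
3. *The Laplacian setup on any sequence of balanced digraphs satisfying (1), with $\delta\le1/(40\chi\sqrt n)$ and $T_0=\chi n\log n$.*

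*If the graph is constant on consecutive blocks of $b$ rounds, the same statements hold with $\delta^b$ in place of $\delta$ and $bT_0$ in place of $T_0$.*

*Proof.* For the last assertion, a sender uses a block to transmit $\mathbf u$, then $\mathbf u-g(\mathbf u)$, and so on. The sum of the $b$ outputs is within $\delta^b\|\mathbf u\|$ of $\mathbf u$. We may therefore take $b=1$.

*Step 1: mixing.* Fix $j$. Write $\mathbf r=(\mathbf r_{ji})_{i\in H_j}=\bar{\mathbf r}+\tilde{\mathbf r}$, where $\bar{\mathbf r}$ is the mean. Mixing preserves $\bar{\mathbf r}$. With $\mathbf e=g(\mathbf r)-\mathbf r$, one round gives
$$\tilde{\mathbf r}^+=P\tilde{\mathbf r}-(I-P)\mathbf e .$$

In (5), $P=(I+W_t)/2$ and $\|I-P\|\le1$. Hence
$$\|\tilde{\mathbf r}^+\|_\star\le\big(1-\tfrac1{2\chi}\big)\|\tilde{\mathbf r}\|_\star+\delta\|\bar{\mathbf r}\|_\star .$$

In (6), $P$ is the orthogonal projection that averages the matched pairs inside $H_j$, so the two terms of $\tilde{\mathbf r}^+$ are orthogonal. Each pair is matched with probability $\pi$, and each member of $H_j$ takes part with probability at most $\pi s$. Since $\sum_{i<l}\|\tilde{\mathbf r}_i-\tilde{\mathbf r}_l\|^2=s\sum_i\|\tilde{\mathbf r}_i\|^2$,
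$$\|\tilde{\mathbf r}^+\|_\star^2\le\big(1-\tfrac{\pi s}2\big)\|\tilde{\mathbf r}\|_\star^2+\pi s\delta^2\|\mathbf r\|_\star^2\le\big(1-\tfrac{\pi s}4\big)\|\tilde{\mathbf r}\|_\star^2+\pi s\delta^2\|\bar{\mathbf r}\|_\star^2 .$$

Put $\delta'=2\chi\delta$ for (5) and $\delta'=2\delta$ for (6), so that $2\delta\le\delta'\le1/20$. In both setups, a whole phase gives
$$\|\tilde{\mathbf r}^{\rm end}\|_\star\le\zeta\|\tilde{\mathbf r}^{\rm start}\|_\star+\delta'\|\bar{\mathbf r}\|_\star.\tag{8}$$

*Step 2: an epoch halves the residual.* Normalize $\|\mathbf r\|_\star=1$ at the start of the epoch. After the first phase, $\|\bar{\mathbf r}\|_\star\le1$, $\|\tilde{\mathbf r}\|_\star\le\zeta+\delta'$ and $\|\mathbf r\|_\star\le2$. Whatever the link does, $\|g(\mathbf r_i)-\bar{\mathbf r}\|\le o_i$, where
$$o_i=\|\tilde{\mathbf r}_i\|+\delta\|\mathbf r_i\|,\qquad\|o\|_\star\le\zeta+2\delta'\le0.15 .$$
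We claim that $\|\mathbf d_j-\bar{\mathbf r}\|_\star\le1/4$.

* In case 1, the delivery fails with probability at most $e^{-5}<0.01$, and otherwise the sender is uniform in $H_j$. Both are independent of $\mathbf r$. This gives the bound $\|o\|_\star+0.1$.
* In case 2, Jensen's inequality and $\mathbb Ew_{jl}^t\le1/(n-1)$ give $\sqrt{n/(n-1)}\,\|o\|_\star$.
* In case 3, $w_{jl}^t\le1$ gives $\sqrt n(\zeta+2\delta')\le0.15$.

In particular $\|\mathbf d_j\|_\star\le5/4$. After the delivery, the mean $\bar{\mathbf r}-\mathbf d_j$ has norm at most $1/4$, and the deviation has norm at most $0.1+\frac54\sqrt s\le2\sqrt s$. By (8), the epoch ends with
$$\|\mathbf r\|_\star\le\tfrac14+2\sqrt s\,\zeta+\tfrac14\delta'<\tfrac12 .$$

*Step 3: tracking.* Let $\theta=2^{-11}/Q$, $\xi^{k+1}=\frac1n\sum_i\mathbf h_i^k$, $\xi^0=\xi^{-1}=\mathbf 0$ and $\mathbf h^{-1}=\mathbf 0$. Let $\rho_k$ be the sum over the trackers of $\|(\mathbf r_{ji})_{j,i}\|_\star$ before iteration $k$, with $\rho_0=\rho_{-1}=0$. Then
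$$\|\mathbf x^k-\xi^k\|_\star\le2\rho_k,\qquad\rho_{k+1}\le3\theta\big(\rho_k+\|\mathbf h^k-\mathbf h^{k-1}\|_\star\big).\tag{9}$$
The first bound follows from (3), (7), $\|M\|\le1$ and $s^2\le2n$ in the projective-plane setup, and directly from (3) in the Laplacian setup.

For the second bound, a load increases the residual norm by at most the norm of the input change, and the epochs multiply it by at most $\theta$. If $\rho_k'$ is the residual norm of the first tracker, (3) shows that the input of the second changes by at most $2(\rho_k'+\|\mathbf h^k-\mathbf h^{k-1}\|_\star)$. Adding the two contributions gives (9).

*Step 4: the outer iteration.* Put $\mathbf h_i^*=\mathbf x^*-\nabla f_i(\mathbf x^*)/\gamma$ and
$$E_k=\big(\mathbb EV(\xi^k,\xi^{k-1})\big)^{1/2},\qquad G_k=\|\mathbf h^{k-1}-\mathbf h^*\|_\star,\qquad\varepsilon_k=4\rho_k+2\rho_{k-1},$$
with $E_{-1}=E_0$. By (9), $\mathbf y^k$ is within $\varepsilon_k$ of $\xi^k+\beta(\xi^k-\xi^{k-1})$ in $\|\cdot\|_\star$. The maps $\mathbf x\mapsto\mathbf x-\nabla f_i(\mathbf x)/\gamma$ are nonexpansive. Lemma 2 and (9) therefore give
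$$E_{k+1}\le\big(1-\tfrac1{2\sqrt Q}\big)E_k+2\sqrt Q\,\varepsilon_k,$$
$$G_{k+1}\le2E_k+E_{k-1}+\varepsilon_k,\qquad\rho_{k+1}\le3\theta(\rho_k+G_k+G_{k+1}).$$

Let $B_k=2\sqrt Q\,R\,(1-\frac1{4\sqrt Q})^k$, so that $B_{k+1}\ge\frac34B_k$. We claim that
$$E_k\le B_k,\qquad G_k\le5B_k,\qquad\rho_k\le B_k/(56Q).$$
This holds at $k=0$, because $E_0^2\le(Q+1)R^2$ and $G_0=R$. If it holds up to $k$, then $\varepsilon_k\le B_k/(8Q)$. It follows that $E_{k+1}\le B_{k+1}$, that $G_{k+1}\le3.5B_k\le5B_{k+1}$, and that $\rho_{k+1}\le26\theta B_k\le B_{k+1}/(56Q)$.

Thus $\|\mathbf x^k-\mathbf x^*\|_\star\le E_k+2\rho_k\le2B_k$. Each outer iteration takes $O(T_0\log(2Q))$ rounds, which completes the proof. ∎

## 6 Lower Bounds via Matrix Scaling

### 6.1 A Robust Rank Bound

We will show that every accurate agent produces an almost conserved flow of coefficients through the messages. For exactly conserved flows, the method of [11, 12] would bound the dimension of the space of flows. Link outputs are linearly independent, however, so all relations among them are approximate. The next two lemmas give a bound in terms of the precision $e^{-L}$ of these relations.

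**Lemma 3.** *Let $S_1,\dots,S_n$ cover $[N]$. Let $\Gamma_i$ be a positive definite matrix indexed by $S_i$, with $\Gamma_i\preceq I$. Suppose numbers $\ell_{ik}>0$ satisfy*
$$3^{|B|}/\det(\Gamma_i)_{BB}\le\exp\sum_{k\in B}\ell_{ik}\qquad\text{for all }B\subseteq S_i,\tag{10}$$
*and put $\ell_k=\sum_{i:k\in S_i}\ell_{ik}$. For every $L>0$ there are weights $w_k\in[e^{-L},1]$ with the following property. With $D_i=\operatorname{diag}(w_k)_{k\in S_i}$ and $\lambda_k=\sum_{i:k\in S_i}w_k[(\Gamma_i+D_i)^{-1}]_{kk}$,*
$$\sum_k\lambda_k^2\le\frac{64}{L^2}\Big(2\sum_k\ell_k\sum_k\ell_k^3\Big)^{1/2}.$$

*Proof.* Write $w_k=\exp(-L(1-e^{-v_k}))$ with $v_k\ge0$, and minimize
$$\Phi=\sum_i\log\det(\Gamma_i+D_i)+8\sum_k\ell_kv_k .$$
The first sum is bounded, so a minimizer exists. There $\partial\Phi/\partial v_k\ge0$, that is,
$$\lambda_k\le8\ell_ke^{v_k}/L.\tag{11}$$

Fix a level $v\ge0$, with corresponding weight $w$, and replace every $v_k$ by $\min(v_k,v)$. Consider one $i$, and put $B=\{k\in S_i:v_k>v\}$. The weights in $B$ increase by at most $w$. So $\det(\Gamma_i+D_i)$ is multiplied by at most $\det(I+w\mathcal S^{-1})$, where $\mathcal S^{-1}=[(\Gamma_i+D_i)^{-1}]_{BB}$.

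The matrix $\mathcal S$ is a Schur complement, and the weights outside $B$ are at least $w$. For $\phi$ supported on $B$, minimizing over $\psi$ supported on $S_i\setminus B$ gives
$$\phi^\top\mathcal S\phi=\min_\psi(\phi+\psi)^\top(\Gamma_i+D_i)(\phi+\psi)\ge w\min_\psi\big[(\phi+\psi)^\top\Gamma_i(\phi+\psi)+\psi^\top\Gamma_i\psi\big]\ge\tfrac w2\phi^\top\Gamma_i\phi .$$
Hence $I+w\mathcal S^{-1}\preceq3((\Gamma_i)_{BB})^{-1}$. By (10) and the minimality of $\Phi$,
$$8\sum_k\ell_k(v_k-v)_+\le\sum_{k:v_k>v}\ell_k\qquad\text{for all }v\ge0.\tag{12}$$

Multiply (12) by $e^{4v}$ and integrate over $v\ge0$. This gives
$$\tfrac12\sum_k\ell_k(e^{4v_k}-1-4v_k)\le\tfrac14\sum_k\ell_k(e^{4v_k}-1).$$
So $\sum\ell_k(e^{4v_k}-1)\le8\sum\ell_kv_k$, and the right side is at most $\sum\ell_k$ by (12) at $v=0$. Thus $\sum\ell_ke^{4v_k}\le2\sum\ell_k$. The claim follows from (11) and the Cauchy–Schwarz inequality. ∎

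**Lemma 4.** *Let $Z$ have $N$ columns of norm at most $1$, each at distance at least $\delta_0>0$ from the span of the preceding ones. Let every $k\in[N]$ lie in at least one and at most $q$ of the sets $S_i$, and let $|S_i\cap S_j|\le\tau$ for $i\ne j$. Let $L>0$. Let $\mathcal U$ be a linear space of tuples $(\phi_i)_i$, with $\phi_i\in\mathbb R^N$ supported on $S_i$, all of which satisfy*
$$\sum_i\phi_i=0,\qquad\sum_i\|Z\phi_i\|^2\le e^{-L}\sum_i\|\phi_i\|^2.\tag{13}$$
*Then $\dim\mathcal U\le Cq^2\tau N\Lambda^2/L^2$, where $\Lambda=\log(2/\delta_0)$.*

*Proof.* Let $\Sigma_i$ be the Gram matrix of the columns in $S_i$, and put $\Gamma_i=(I+\Sigma_i^{-1})^{-1}$. Then $\Gamma_i\preceq I$ and $\Gamma_i\preceq\Sigma_i$.

We first verify (10). Write $\Sigma_i=U^\top U$ with $U$ upper triangular, so that $|U_{kk}|\ge\delta_0$. Then $\Gamma_i=U^\top K^{-1}U$, where $K=I+UU^\top$ satisfies $K_{kk}\ge1$ and $\operatorname{tr}K\le2|S_i|$. If the last nonzero entry of $\phi$ is $\phi_k=1$, the Cauchy–Schwarz inequality gives
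$$\phi^\top\Gamma_i\phi\ge(U\phi)_k^2/K_{kk}\ge\delta_0^2/K_{kk}.$$
This bounds the Cholesky pivot at $k$ of every principal submatrix containing $k$. Hence (10) holds with $\ell_{ik}=\log(3K_{kk}/\delta_0^2)$.

For $r=1,3$, the inequality $(\log x)^r\le r!\,x$ on $x\ge1$ gives $\sum_k\ell_{ik}^r\le C\Lambda^r|S_i|$. Therefore $\sum_k\ell_k^r\le C(q\Lambda)^rN$, and Lemma 3 provides weights with
$$\sum_k\lambda_k^2\le Cq^2\Lambda^2N/L^2.\tag{14}$$

Let $A_i$ be $D_i^{1/2}(\Gamma_i+D_i)^{-1/2}$, extended by zero rows to have $N$ rows. Let $O$ be the symmetric block matrix with blocks $A_i^\top A_j$ for $i\ne j$ and zero diagonal blocks. For $(\phi_i)\in\mathcal U$, put $\psi_i=(\Gamma_i+D_i)^{1/2}\phi_i$.

The first condition in (13) gives $\sum_iA_i\psi_i=0$. The second gives $\sum\phi_i^\top\Gamma_i\phi_i\le\sum\phi_i^\top D_i\phi_i$. Therefore
$$\psi^\top O\psi=-\sum_i\phi_i^\top D_i\phi_i\le-\tfrac12\|\psi\|^2 .$$
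So $O$ has at least $\dim\mathcal U$ eigenvalues that are at most $-1/2$, and $\dim\mathcal U\le4\|O\|_F^2$.

Finally, $P_i=A_iA_i^\top$ is positive semidefinite and supported on $S_i\times S_i$, and $\sum_i(P_i)_{kk}=\lambda_k$. Hence
$$\|O\|_F^2=\sum_{i\ne j}\operatorname{tr}(P_iP_j)\le\sum_{i\ne j}\Big(\sum_{k\in S_i\cap S_j}\sqrt{(P_i)_{kk}(P_j)_{kk}}\Big)^2\le\tau\sum_k\lambda_k^2 .$$
Now apply (14). ∎

### 6.2 All Span Algorithms

Both lower bounds use the same costs. Fix a unit vector $\mathbf x^*$ and a set $J_0$ of $\lfloor(n-1)/2\rfloor\ge n/3$ agents. Let
$$f_i(\mathbf x)=\tfrac\mu2\|\mathbf x-\mathbf a_i\|^2,\qquad\mathbf a_i=\mathbf 0\ \ (i\in J_0),\qquad\mathbf a_i=\tfrac n{n-|J_0|}\mathbf x^*\ \ (i\notin J_0).\tag{15}$$
The optimizer is $\mathbf x^*$, and $R^2\le2$. If $\epsilon\ge\sqrt6\,\mathcal E(T)$, Markov's inequality gives a set $J\subseteq J_0$ of at least $n/6$ agents whose errors are at most $\epsilon$. It suffices to bound every such $\epsilon\in(0,1/2]$ from below.

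**Theorem 2.** *Consider any sequence of $T$ digraphs with in- and out-degrees at most $q-1$. Suppose any two agents hold at most $\tau$ messages in common, where $\tau\ge1$ and an agent holds the messages it sends or hears. There are costs of the form (15), and links that multiply each coordinate by $1+\delta$ or $1-\delta$, for which every span algorithm has*
$$\mathcal E(T)\ge\exp\Big(-Cq\log\frac2\delta\,\sqrt{\tau T}\Big).$$
*The costs and links do not depend on the graphs or on the algorithm.*

*Proof.* We condition on any randomness of the algorithm.

*Step 1: the links.* Number the $nT$ transmissions chronologically. Index the coordinates of $\mathbb R^m$ by $\omega\in\{\pm1\}^{nT}$, and let $\mathbf x^*$ have equal entries. Transmission $k$ multiplies coordinate $\omega$ by $1+\delta\omega_k$.

Write its output as $\mathbf z_k=\mathbf u_k+\mathbf e_k$. By induction, the entries of $\mathbf u_k$ depend only on $\omega_1,\dots,\omega_{k-1}$. Hence $\mathbf e_k$ is orthogonal to $\mathbf x^*$, to $\mathbf u_k$, and to all earlier outputs and errors. Discard zero messages and rescale the remaining $N\le nT$ so that $\|\mathbf z_k\|=1$. Then
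$$\|\mathbf e_k\|=\delta_0:=\delta/\sqrt{1+\delta^2}.$$

Let $S_i$ be the set of messages held by agent $i$, so that $|S_i|\le qT$. Let $Z_0$ have columns $\mathbf z_k$, and let $Z$ be obtained by projecting these columns orthogonally to $\mathbf x^*$. Then $Z$ satisfies the hypotheses of Lemma 4. Its columns form a basis of $\operatorname{span}\{\mathbf e_k\}$.

If agent $i$ sends message $k$, the span property gives $\mathbf e_k=\mathbf z_k-\mathbf u_k\in Z\mathbb R^{S_i}$. If moreover $i\in J_0$, its gradients add no new direction, so $\mathbf e_k\in Z_0\mathbb R^{S_i}$ with the same coefficient vector.

*Step 2: accurate outputs give flows.* For $j\in J$, write $\mathbf x_j(T)=Z_0c_j$ with $c_j$ supported on $S_j$. Then
$$\|Zc_j\|\le\epsilon,\qquad\langle\mathbf x^*,Z_0c_j\rangle\ge1/2 .$$
The map $\xi\mapsto\mathbf y(\xi)=\sum_{j\in J}\xi_jZc_j$ has squared Frobenius norm at most $|J|\epsilon^2$. So $\|\mathbf y(\xi)\|^2\le2\epsilon^2\|\xi\|^2$ on a subspace $\mathcal X\subseteq\mathbb R^J$ of dimension at least $|J|/2\ge n/12$.

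Decompose $\mathbf y(\xi)=\sum_i\mathbf y_i$ orthogonally, with $\mathbf y_i$ in the span of the errors of agent $i$'s own transmissions. By Step 1, $\mathbf y_i=Z\eta_i$ for a unique $\eta_i$ supported on $S_i$, which is linear in $\xi$. Define
$$\phi_i=\xi_ic_i-\eta_i,$$
where the first term is absent for $i\notin J$. Then $Z\sum_i\phi_i=0$, and so $\sum_i\phi_i=0$. For $\xi\in\mathcal X$,
$$\sum_i\|Z\phi_i\|^2\le2\epsilon^2\|\xi\|^2+2\|\mathbf y(\xi)\|^2\le6\epsilon^2\|\xi\|^2 .$$

For $j\in J$ we also have $Z_0\eta_j=\mathbf y_j\perp\mathbf x^*$. Hence
$$|\xi_j|/2\le|\langle\mathbf x^*,Z_0\phi_j\rangle|\le\sqrt{qT}\,\|\phi_j\| .$$
So the map $\xi\mapsto(\phi_i)$ is injective, and its image on $\mathcal X$ satisfies (13) with $e^{-L}=24qT\epsilon^2$.

*Step 3: counting dimensions.* Either $L\le0$, or Lemma 4 gives $n/12\le Cq^2\tau nT\Lambda^2/L^2$. In both cases $L\le Cq\Lambda\sqrt{\tau T}$. Since $\Lambda\le C\log(2/\delta)$ and $\log(24qT)\le Cq\sqrt T$, the theorem follows. ∎

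**Corollary 1.** *On the relabelled network with any dwell time $b$, for every $T\ge bn\log n$, every span algorithm has worst-case error*
$$\mathcal E(T)\ge\exp\Big(-C\Delta^2\log\frac2\delta\cdot\frac T{\sqrt n}\Big).$$

*Proof.* Put $q=\Delta+1$. In one round, two given agents hold at most $q$ messages in common, and the expected number is $q(q-1)/(n-1)\le q^2/n$. The blocks are independent, so their total $X$ over $T$ rounds satisfies $\mathbb Ee^{X/(qb)}\le\exp(2qT/(bn))$. Markov's inequality and a union bound over pairs give
$$\tau\le2q^2T/n+3qb\log n\le5q^2T/n$$
with probability at least $1-1/n$. Apply Theorem 2 on this event. ∎

By the ergodic theorem, the same bound on the rate holds for every stationary ergodic sequence of uniform relabellings. For example, it holds if only one random pair of agents exchanges places in each round.

**Remark 1.** The proof uses three properties of the costs: $\mathbf x^*$ is a nonzero multiple of $\mathbf 1$; always $\nabla f_i(\mathbf x)\in\operatorname{span}\{\mathbf x,\mathbf 1\}$; and $\nabla f_i(\mathbf x)\in\operatorname{span}\{\mathbf x\}$ for $i\in J_0$. They hold for the D-SVM costs (2) when the agents in $J_0$ have no data and the others have the single point $\mathbf c=\mathbf 1$. So Theorem 2 also bounds the relative error $\mathcal E(T)/\|\mathbf x^*\|$ of D-SVM.

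**Remark 2.** The large dimension is needed only because the coefficients may depend on the link outputs. If they depend only on the graphs, each coordinate $\omega$ is a separate run of a scalar problem. The bound then holds with $m=1$ for some sequence of gains.

### 6.3 Laplacian Algorithms

**Theorem 3.** *On the relabelled network with $b=1$, take the costs (15) with $m=1$ and $x^*=1$. Let the link gains be independent and uniform on $\{1-\delta,1+\delta\}$. Every Laplacian algorithm has*
$$\mathcal E(T)\ge\frac{c\,\delta}{\sqrt{\Delta T}}\exp\Big(-C\,\frac Tn\log\frac n\delta\Big).$$

*Proof.* In this proof, norms and orthogonality of random variables refer to $L^2$. Write the link outputs as $z_i^t=u_i^t+e_i^t$, so that $\|e_i^t\|=\delta_0\|z_i^t\|$. Put
$$\nu^t=(W_t-\mathbb EW_t)z^t,\qquad\sigma_{jt}^2=\frac1{n-1}\sum_{l\ne j}\|z_l^t\|^2,$$
and note that $\mathbb EW_t=(\mathbf 1\mathbf 1^\top-I)/(n-1)$. The families $e^1,\nu^1,e^2,\nu^2,\dots$ are martingale differences. They are therefore orthogonal to each other and to the constants.

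*Step 1: switching creates separate noise at each agent.* Let $\xi\in\mathbb R^n$ be supported on $J$. The variable $(\xi^\top W_t)_l$ is the mean of $\xi$ over a uniform $\Delta$-subset of $[n]\setminus\{l\}$. Both $|J|$ and $\Delta$ are at most $(n-1)/2$. The variance formula for sampling without replacement thus gives
$$\operatorname{Var}(\xi^\top W_t)_l\ge\frac1{4\Delta(n-1)}\sum_{j\ne l}\xi_j^2 .$$
Averaging over the independent gains of round $t$, we obtain
$$\Big\|\sum_j\xi_j\nu_j^t\Big\|^2\ge\sum_l\|e_l^t\|^2\operatorname{Var}(\xi^\top W_t)_l\ge\beta_0\sum_j\xi_j^2\sigma_{jt}^2,\qquad\beta_0=\frac{\delta_0^2}{4\Delta}.\tag{16}$$

*Step 2: the remaining signal has rank two.* Let $j_t$ maximize $\|z_j^t\|$. Put $\vartheta_j^t=\frac1{n-1}\sum_lz_l^t$ for $j\ne j_t$. For $j=j_t$, use the same sum without the term $l=j$. In both cases $\|\vartheta_j^t\|\le2\sigma_{jt}$, and $\vartheta_j^t+\nu_j^t$ differs from $(W_tz^t)_j$ by a deterministic multiple of $z_j^t$.

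By induction on $t$, the output of an agent $j\in J$ therefore has the form
$$x_j(T)=\sum_t\big(b_{jt}e_j^t+c_{jt}(\nu_j^t+\vartheta_j^t)\big),$$
with deterministic coefficients. Let $X_j=\sum_t(b_{jt}e_j^t+c_{jt}\nu_j^t)$. Since
$$\tfrac12\le\mathbb Ex_j(T)\le2\sum_t|c_{jt}|\sigma_{jt},$$
we have $\sum_tc_{jt}^2\sigma_{jt}^2\ge1/(16T)$. By (16), the Gram matrix of $(X_j)_{j\in J}$ is at least $\frac{\beta_0}{16T}I$.

*Step 3: volume.* Let $\mathcal F$ be the span of all $e_j^t$ and $\nu_j^t$ with $j\in J$, and let $\Pi$ be the orthogonal projection onto it. Define $\Theta$ on $\mathcal F$ by
$$\Theta e_j^t=0,\qquad\Theta\nu_j^t=\Pi\vartheta_j^t .$$
By (16), $\Theta$ is well defined. On $\operatorname{span}\{\nu_j^t:j\in J\}$ it has norm at most $2\sqrt{n/\beta_0}$ and rank at most two. Hence $\operatorname{rank}\Theta\le2T$ and $\|\Theta\|_F^2\le8Tn/\beta_0$.

Since $\vartheta_j^t$ is orthogonal to $\nu^{t'}$ for $t'\ge t$, the map $\Theta$ is nilpotent, and $\det(I+\Theta)=1$. By Weyl's inequality and the inequality of means, any product of singular values of $I+\Theta$ is at most
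$$Y=\big(1+2\sqrt{n/\beta_0}\big)^{2T}.$$
So $I+\Theta$ multiplies volumes in every subspace by at least $1/Y$.

Finally, $(I+\Theta)X_j=\Pi(x_j(T)-1)$ has norm at most $\epsilon$. Hadamard's inequality gives
$$\epsilon^{|J|}\ge\big(\beta_0/(16T)\big)^{|J|/2}/Y .$$
The theorem follows because $|J|\ge n/6$. ∎

### 6.4 The Optimal Rates

Theorem 1, Corollary 1 and Theorem 3 together give the following.

**Theorem 4.** *Consider the relabelled network with dwell time $b$, under Assumptions 1–2. There are constants $c_1,c_2>0$, depending only on $\Delta,\chi,Q,\delta$ and $b$, with the following properties.*

1. *If $\delta^b\le1/40$, then*
$$\frac{c_1}{\sqrt n\,\log n}\le\alpha_{\rm span}\le\frac{c_2}{\sqrt n}.$$
2. *If $b=1$ and $\delta\le1/(40\chi)$, then*
$$\frac{c_1}{n\log n}\le\alpha_{\rm Lap}\le\frac{c_2\log n}{n}.$$

*Both upper bounds hold for every $\delta\in(0,1)$.*

## 7 Discussions and Future Directions

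### 7.1 Concluding Remarks

Exact linear convergence over switching networks is possible for every link in a sector, as [1] sought. For span algorithms its cost is polynomial in the number of agents, however narrow the sector and however slow the switching.

The exponent $1/2$ has a simple interpretation. Suppose each agent's error is held by $s$ helpers. The agent meets a helper once every $n/s$ rounds, and each helper divides its transmissions among $s$ agents. The two delays balance at $s=\sqrt n$. Theorem 2 shows that no linear coding across agents improves on this balance. Laplacian feedback cannot select messages according to the current neighbour, and Theorem 3 shows that this loses a further factor of about $\sqrt n$.

### 7.2 Future Research

The logarithmic gaps in Theorem 4 remain open. So does the optimal rate of span algorithms on adversarially switching expanders. With a logarithmic dwell time, our results place it between $1/n$ and $1/\sqrt n$, up to logarithms. We also do not know whether the factors $\sqrt n$ and $\sqrt Q$ in Theorem 1 must multiply.
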